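# Learning the confounding coefficient with more covariates than observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study whether confounder importance learning, an empirical Bayes method for treatment effect inference, recovers the amount of confounding when the number of covariates $J$ exceeds the sample size $n$. Existing theory covers fixed $J$. We let $J$, the number of treatments and the number $s$ of active parameters grow. The likelihood may be misspecified, and a small share of the effects may be undetectable. The answer depends on an index $\eta\in(0,1]$ that compares the curvature of the log-likelihood with the variability of the score. Given a limit on the model size, the posterior of the confounding coefficient is consistent uniformly over the hyper-parameters up to $J/s\approx n^{3\eta/2}$, and at their empirical Bayes estimate up to $J/s\approx n^{3\eta/(2-2\eta)}$. Both exponents are sharp: beyond them, the posterior mean can have the wrong sign. For correctly specified Gaussian regression the empirical Bayes result needs no size limit, and $\log J$ may grow like a power of $n$.

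## 1. Introduction

We consider regressing an outcome on $T$ treatments and many candidate adjustment covariates. Omitting confounders biases the treatment effects, whereas including instruments inflates their variance. Papaspiliopoulos, Rossell and Torrens-Dinarès (2021), henceforth PRT, proposed confounder importance learning (CIL) to balance the two risks. In CIL, a hyper-parameter $\theta$, fitted by marginal likelihood, determines whether covariates that predict the treatments are favored or penalized.

The justification of CIL rests on a confounding coefficient $\kappa_t^*$, which is positive when predicting treatment $t$ goes together with affecting the outcome. Theorem 4.1 of PRT states that, in fixed dimension and under a beta-min condition,
$$\sup_\theta|E(\kappa_t\mid y,\theta)-\kappa_t^*|\xrightarrow{P}0. \tag{1.1}$$
They leave open the case $J\gg n$, although large $J$ is what motivates the method.

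Our main contribution is to extend (1.1) to high dimensions and to find how far it can be extended. Uniformity in $\theta$ survives only up to a first threshold on $J/s$. Empirical Bayes continues to work up to a second, larger threshold, whose exponent diverges as the misspecification vanishes. We bound the error on the scale of the coefficient itself, which matters because sparsity drives $\kappa_t^*$ to zero. We also show that the literal extension of (1.1), with the default prior and no size limit, is false.

The closest work is by Rognon-Vael and Rossell (2025) and Rognon-Vael, Rossell and Zwiernik (2025). They prove selection consistency, and some results without beta-min conditions, for data-driven penalties in high dimensions. Their theory concerns Gaussian regression with known variance, a fixed number of covariate blocks, and two-step estimators. We treat the marginal likelihood maximizer itself, with continuous features and misspecified generalized linear models (GLMs). Lee and Deb (2026) analyze variational empirical Bayes for linear regression with i.i.d. coefficients and $J=o(n)$.

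Related literature on exact selection includes Johnson and Rossell (2012), Shin et al. (2018) and Cao and Lee (2022) for non-local priors, and Lee et al. (2024) and Li and Lu (2026) for GLMs. These papers do not estimate the model prior by marginal likelihood. Rossell (2022) and Rossell et al. (2024) give selection rates under misspecification, and Grünwald and van Ommen (2017) show empirically that heteroskedasticity can push posteriors towards large models.

Section 2 sets out the method and our measure of error. Section 3 states the results and Section 4 discusses their scope. The proofs are in the supplement.

## 2. Framework

### 2.1. Model

The outcome $y_i$ is modelled by a GLM with dispersion $\phi$ and linear predictor $\sum_t\alpha_td_{i,t}+\sum_j\beta_jx_{i,j}$. Let $J\ge2$, $p=T+J$ and $\Lambda=\log(np)$. Let $\mathbf Z$ be the $n\times p$ matrix of treatments and covariates, with rows $z_i$.

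We use the coordinates $\zeta=(\alpha,\beta)/\sqrt\phi$, and a model $M$ is a set of included coordinates. These are independent a priori, with the pMOM density
$$g(u)=\tau^{-1}u^2\,\mathrm N(u;0,\tau),$$
where $\tau>0$ is fixed. If $\phi$ is an unknown Gaussian variance, it has a fixed inverse gamma prior. We then append the coordinate $\zeta_0=\phi^{-1/2}$, which belongs to every model.

Inclusions are independent. Each treatment has probability $1/2$. Covariate $j$ has probability $\pi_j(\theta)$, obtained by truncating
$$\Big(1+\exp\Big\{-\theta_0-\sum_{t=1}^T\theta_tf_{j,t}\Big\}\Big)^{-1}$$
to $[\underline\rho,\bar\rho]$. The feature $f_{j,t}$ measures the association between covariate $j$ and treatment $t$. We take a fixed $\bar\rho\in[1/2,1)$ and $e^{-C\Lambda}\le\underline\rho\le1/J$ for a constant $C$. This covers the defaults $0.95$ and $1/J$. We write $N\le J$ for the number of distinct vectors $(f_{j,1},\dots,f_{j,T})$.

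As is common in high-dimensional theory, we consider models of size at most $K$, unless stated otherwise. Thus
$$p(y\mid\theta)=\sum_{|M|\le K}p(y\mid M)\,p(M\mid\theta),$$
and posterior probabilities are proportional to the summands. Let $\theta^0$ be the value with zero slopes and all $\pi_j=1/J$, and define
$$\widehat\Theta=\{\theta:\ p(y\mid\theta)\ge p(y\mid\theta^0)\}.$$
This set contains every maximizer of the marginal likelihood, and every iterate of an ascent algorithm started at $\theta^0$.

### 2.2. Confounding coefficient

Let $\zeta^*$ be the Kullback–Leibler optimal parameter, $S$ its support, and $s=\max(1,|S|)$. We assume $s\le K\le n$. Let $\gamma_j$ and $\gamma_j^*$ indicate whether covariate $j$ lies in $M$ and in $S$, and let $f_t^*\ne0$ be the population version of $f_t=(f_{1,t},\dots,f_{J,t})$. Without loss of generality, $f_t$ and $f_t^*$ are centered. The coefficients of PRT are then
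$$\kappa_t=\frac1J\sum_jf_{j,t}\gamma_j,\qquad \kappa_t^*=\frac1J\sum_jf^*_{j,t}\gamma^*_j .$$

Write $\|f\|_{(s)}$ for the Euclidean norm of the $\min(s,J)$ entries of $f$ that are largest in absolute value. Then $|\kappa_t^*|\le\bar\kappa_t:=\sqrt s\,\|f_t^*\|_{(s)}/J$. For example, $\bar\kappa_t=s/J$ for features equal to $\pm1$ and $s\le J$. We measure the posterior error and the feature error by
$$\Delta(\theta)=\max_t\frac{E(|\kappa_t-\kappa_t^*|\mid y,\theta)}{\bar\kappa_t},\qquad \Delta_f=\max_t\frac{\|f_t-f_t^*\|_{(s)}}{\|f_t^*\|_{(s)}}.$$

Let $D=|M\triangle S|$ and $\bar D(\theta)=E(D\mid y,\theta)/s$. The sum of any $k\le D$ values $|f_{j,t}|$ is at most $\|f_t\|_{(s)}\max(\sqrt D,D/\sqrt s)$. The triangle and Jensen inequalities therefore give
$$\Delta(\theta)\le(1+\Delta_f)\big\{\bar D(\theta)^{1/2}+\bar D(\theta)\big\}+\Delta_f. \tag{2.1}$$
Hence it suffices to make $o(s)$ selection errors.

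## 3. Asymptotic analysis

Let $\ell$ be the log-likelihood. Call a vector *sparse* if it has at most $K$ non-zero entries outside $S$. Our conditions involve constants $c_0,C_0>0$, a non-random symmetric matrix $\Sigma$, a random vector $U$, a variable $B_n=O_p(1)$, and radii $r_n$ with $nr_n^2/(K\Lambda)\to\infty$.

- **A0.** The function $\ell$ is concave and $\|\zeta^*\|^2\le C_0s$. If $\phi$ is unknown, then $c_0\le\zeta_0^*\le C_0$ and $r_n\le c_0/2$.
- **A1.** For sparse $h$, $h^\top\Sigma h\ge c_0\|h\|^2$.
- **A2.** With probability tending to one, for all sparse $h$ with $\|h\|\le r_n$,
$$\ell(\zeta^*+h)-\ell(\zeta^*)\le B_ns+U^\top h-\tfrac n2h^\top\Sigma h,$$
and the left side is at least $-B_ns$ for all $h$ supported on $S$ with $\|h\|_\infty\le n^{-1/2}$.
- **A3.** For some $\eta\in[c_0,1]$, possibly depending on $n$, and all sparse $h$ with $\|h\|\le r_n$,
$$E\,e^{U^\top h}\le\exp\{nh^\top\Sigma h/(2\eta)\}.$$

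Typically $U$ is the score and $n\Sigma$ is close to the negative Hessian. Then $1/\eta$ is the largest factor by which the score variance exceeds the curvature. Condition A3 is a local version of the central condition (van Erven et al., 2015).

We impose no beta-min condition. Instead, for a constant $A$, we count the weak effects:
$$s_{\rm w}=\#\{j\in S:\ n\zeta_j^{*2}<A\Lambda^2/\log n\}.$$
When $p$ is polynomial in $n$, these are the effects below a multiple of $\sqrt{\log n/n}$.

**Theorem 3.1.** *Assume A0–A3, fix $\epsilon\in(0,1)$, and let $A$ be a sufficiently large constant.*

*(i) If $p/s\le n^{3\eta/2-\epsilon}$, then for arbitrary data-dependent features*
$$\sup_{\theta}\bar D(\theta)=O_p\Big(\frac1{\log n}+\frac{s_{\rm w}}s\Big).$$

*(ii) If $(p/s)^{1-\eta}\Lambda^{5/2}\le n^{3\eta/2-\epsilon}$ and the features are non-random, then*
$$\sup_{\theta\in\widehat\Theta}\bar D(\theta)=O_p\Big(\frac{s+\Lambda s_{\rm w}+T\log(N\Lambda)}{s\log n}\Big). \tag{3.1}$$

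*In either case, if the displayed rate vanishes and $\Delta_f\xrightarrow{P}0$, the corresponding supremum of $\Delta(\theta)$ tends to zero in probability.*

In a fixed design, the features of PRT are non-random because they are functions of $\mathbf Z$. In a random design, part (ii) applies conditionally on features computed from a separate sample. For polynomial $p$, the rate (3.1) vanishes as soon as $s_{\rm w}=o(s)$ and $T=o(s)$. The theorem thus covers problems with arbitrarily small effects, in which exact selection is impossible.

Part (i) recovers (1.1) under the usual regularity conditions. Suppose that $p$ and $\zeta^*$ are fixed, $\ell$ is concave, the score is $O_p(\sqrt n)$, and the negative Hessian has eigenvalues in $[cn,Cn]$ near $\zeta^*$ with probability tending to one. Then A0–A3 hold with $K=p+1$, $U=0$, $\Sigma=cI/2$ and $\eta=1$, and eventually $s_{\rm w}=0$.

The proof, in Section S2, has three ingredients. First, each false inclusion costs a factor of about $n^{-3/2}$ and gains a likelihood ratio whose $\eta$-th moment is nearly bounded. Second, taking fractional moments of the sum over models, in the spirit of Walker (2004), controls the false inclusions through $n^{-3\eta/2}\sum_j\pi_j(\theta)^\eta$. Third, comparing marginal likelihoods, as in Rousseau and Szabó (2017), shows that $\sum_j\pi_j(\theta)$ is at most about $s\Lambda$ on $\widehat\Theta$. This reduces $\sum_j\pi_j^\eta$ from $J$ to about $J^{1-\eta}(s\Lambda)^\eta$, which explains the two exponents.

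The next result identifies $\eta$ in standard models. Here and below, $c$ and $C$ are positive constants.

**Proposition 3.1.** *Conditions A0–A3 hold in the following settings.*

*(a) The likelihood is Gaussian, $\mathbf Z$ is fixed, and $c\|h\|^2\le\|\mathbf Zh\|^2/n\le C\|h\|^2$ for sparse $h$. The data are $y=\mathbf Z\omega^*+\mathbf e$, with independent errors such that $E\exp(u\mathbf e_i)\le\exp(\sigma^2u^2/2)$ for all $u$ and a fixed $\sigma$.*

- *If $\phi$ is fixed and $\|\omega^*\|^2\le Cs$, then $\eta=\min(1,\phi/\sigma^2)$.*
- *If $\phi$ is unknown, $\phi^*=E\|\mathbf e\|^2/n\ge c$, $\|\omega^*\|\le C$ and $K\Lambda=o(n)$, then $\eta=\{1-O(K\Lambda/n)\}\phi^*/\sigma^2$.*

*(b) The likelihood is logistic or Poisson, with cumulant function $\psi$. The pairs $(y_i,z_i)$ are independent, and $\|z_i\|_\infty$, $|z_i^\top\zeta^*|$ and $E(e^{c|y_i|}\mid z_i)$ are at most $C$. The matrices*
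$$H=\frac1n\sum_iE[\psi''(z_i^\top\zeta^*)z_iz_i^\top],\qquad V=\frac1n\sum_iE[\{y_i-\psi'(z_i^\top\zeta^*)\}^2z_iz_i^\top]$$
*satisfy $c\|h\|^2\le h^\top Hh\le C\|h\|^2$ and $\eta_0h^\top Vh\le h^\top Hh$ for sparse $h$ and a fixed $\eta_0\in(0,1]$. If $\delta_n\to0$ and $K\sqrt{\Lambda/n}=o(\delta_n)$, then $\eta=\eta_0-O(\delta_n)$.*

For correctly specified Gaussian regression the size limit can be removed, so that the procedure is the one defined by PRT.

**Theorem 3.2.** *Let $y\sim\mathrm N(\mathbf Z\omega^*,\phi^*I)$, with $\phi^*$ known or unknown, non-random features and $T=O(s)$. Suppose that the assumptions of Proposition 3.1(a) hold for some $K$ with $s\Lambda=o(K)$ and $K\Lambda^2=O(n)$. Then (3.1) holds when both the posterior and $\widehat\Theta$ are computed from all $2^{T+J}$ models.*

Here $K$ only enters the assumption on the design, and the growth conditions allow $s\log^3(np)=o(n)$. We finally show that neither exponent in Theorem 3.1 can be improved.

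**Theorem 3.3.** *Fix $\eta\in(0,1]$, $a>0$ and $b\in(0,1)$. For even $n$, let $s=\lfloor n^b\rfloor$, $J=2\lceil sn^a\rceil$ and $K=5s$. There are fixed-design linear regressions, correctly specified if $\eta=1$, that satisfy A0–A3 with this $\eta$ and have $T=1$, $N=2$, $\Delta_f=s_{\rm w}=0$ and $\kappa_1^*=\bar\kappa_1>0$, for which the following hold with probability tending to one.*

*(i) If $a>3\eta/2$, then $E(\kappa_1\mid y,\theta)\le-\kappa_1^*$ for some $\theta$.*

*(ii) If $(1-\eta)a>3\eta/2$, then $E(\kappa_1\mid y,\theta)\le-\kappa_1^*$ at every maximizer of $p(y\mid\theta)$.*

*(iii) If $a+b>1$, $\bar\rho=0.95$ and the size limit is removed, then $E(\kappa_1\mid y,\theta)\le-1/10$ for some $\theta$.*

By part (iii), without a size limit (1.1) can fail when $J$ grows like any power of $n$ greater than one. In particular, Theorem 3.2 cannot hold uniformly over all $\theta$.

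## 4. Discussion

In fixed dimension all hyper-parameters lead to the same limit, so (1.1) does not distinguish estimating $\theta$ from fixing it arbitrarily. Our results do. Between the two thresholds, some values of $\theta$ can reverse the sign of the confounding coefficient, while every value in $\widehat\Theta$ recovers it.

PRT also consider the prior mean of $\kappa_t$. By their Proposition 3.1, it equals the posterior mean at any stationary point where no $\pi_j$ is truncated. Their proof is unaffected by a size limit, so our bounds apply to the prior mean at such points of $\widehat\Theta$. The proviso on truncation is needed even in fixed dimension: if $f_t=f_t^*$ is the standardized version of $\gamma^*$, then $E(\kappa_t\mid\theta)\le(\bar\rho-\underline\rho)\kappa_t^*$ for every $\theta$.

Our sharpness claim concerns the two exponents. We do not claim that the rate $1/\log n$ or the powers of $\Lambda$ are optimal. For $J\gg n$, we have removed the size limit only in correctly specified Gaussian regression.

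# Supplementary material

Throughout, $B$ denotes a non-negative $O_p(1)$ variable. The values of $B$, $C$ and $c$ may change between lines, but never depend on the model or on $\theta$. Random inequalities hold on an event whose probability tends to one.

## S1. Auxiliary results

**Lemma S1.** *Let $0<\eta\le1$, and let $\xi\in\mathbb R^k$ satisfy $Ee^{v^\top\xi}\le e^{\|v\|^2/(2\eta)}$ for $\|v\|\le\varrho$. For $0\le x\le\varrho$,*
$$P(\|\xi\|>2x)\le5^ke^{-\eta x^2/2},\qquad E\big[e^{\eta\|\xi\|^2/2}1\{\|\xi\|\le x\}\big]\le e^{k/2}(1+2x/\sqrt k)^k.$$

*Proof.* Take a $1/2$-net of the unit sphere with at most $5^k$ points. If $\|\xi\|>2x$, then $u^\top\xi>x$ for some $u$ in the net. Chernoff's bound with $v=\eta xu$ gives the first claim.

For the second, cover the ball of radius $x$ by at most $(1+2x/\sqrt k)^k$ balls of radius $\sqrt k$ with centers in it. On the ball centered at $u$,
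$$\|\xi\|^2/2\le u^\top\xi-\|u\|^2/2+k/2.$$
Since $E\exp\{\eta(u^\top\xi-\|u\|^2/2)\}\le1$, summing over the centers gives the claim. ∎

Let $w_j=\pi_j(\theta)/\{1-\pi_j(\theta)\}$, with $w_j=1$ for treatments. Then $e^{-C\Lambda}\le w_j\le\bar w:=\bar\rho/(1-\bar\rho)$.

**Lemma S2.** *For $0<\delta\le1$, the vector $(\lceil\delta^{-1}\log w_j\rceil)_j$ takes at most $(CN\Lambda/\delta)^{T+1}$ values as $\theta$ varies.*

*Proof.* For a covariate, $\log w_j$ is one of $N$ affine functions of $\theta$, truncated to an interval of length at most $C\Lambda$. The vector is therefore determined by membership of $\theta$ in $m\le CN\Lambda/\delta$ open half-spaces of $\mathbb R^{T+1}$. These generate at most $\sum_{i\le T+1}\binom mi\le(m+1)^{T+1}$ patterns. ∎

## S2. Proof of Theorem 3.1

Let $L_M=p(y\mid M)e^{-\ell(\zeta^*)}$ and
$$R(\theta)=\sum_{|M|\le K}n^{\epsilon|M\triangle S|/4}\,\frac{p(M\mid\theta)L_M}{p(S\mid\theta)L_S}.$$
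Since $E(n^{\epsilon D/4}\mid y,\theta)\le R(\theta)$, Jensen's inequality gives
$$\bar D(\theta)\le\frac{4\log R(\theta)}{\epsilon s\log n}. \tag{S.1}$$
By (2.1), it remains to bound $R$.

### S2.1. Likelihood ratios

Let $F$ be disjoint from $S$, with $|F|=k\le K$. Let $\hat h_F$ maximize $q(h)=U^\top h-nh^\top\Sigma h/2$ over $\mathbb R^{S\cup F}$.

Give this space the inner product $nh^\top\Sigma h'$. Take an orthonormal basis of $\mathbb R^S$ and extend it by $k$ vectors. Applying $U^\top$ to the two groups of basis vectors gives random vectors $\xi_S$ and $\xi_F$, and
$$q(\hat h_F)=\|\xi_S\|^2/2+W_F,\qquad W_F:=\|\xi_F\|^2/2 .$$
By A1 and A3, Lemma S1 applies to both vectors with $\varrho=r_n\sqrt{c_0n}$, and $\varrho^2/(K\Lambda)\to\infty$. Its first bound gives $\|\xi_S\|^2=O_p(s)$. With $x^2=6k\Lambda/c_0$, it also shows that
$$\mathcal E=\{W_F\le12|F|\Lambda/c_0\text{ for all }F\}$$
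fails with probability at most $\sum_{k\ge1}(5p)^ke^{-3k\Lambda}\to0$. Its second bound gives
$$E[e^{\eta W_F}1_{\mathcal E}]\le(C\Lambda)^{k/2}. \tag{S.2}$$

Put $u=\sqrt n\,\hat h_F$. Since $q(\hat h_F)\ge c_0\|u\|^2/2$,
$$\|u\|^2\le Bs+C_1k\Lambda,\qquad C_1=24/c_0^2. \tag{S.3}$$
For $h\in\mathbb R^{S\cup F}$ with $\|h\|\le r_n$, completing the square in A2 yields
$$\ell(\zeta^*+h)-\ell(\zeta^*)\le Bs+W_F-\tfrac{c_0n}2\|h-\hat h_F\|^2. \tag{S.4}$$
By (S.3), $\|\hat h_F\|\le r_n/2$. Hence the left side of (S.4) is at most $-c_0nr_n^2/16$ when $\|h\|=r_n$. By concavity, the same bound holds when $\|h\|>r_n$.

### S2.2. Marginal likelihoods

Write $\mu=\sqrt n\,\zeta^*$ and $\nu=\mu+u$. We have $cv^2e^{-Cv^2}\le g(v)\le Cv^2$. If $\phi$ is unknown, the prior density of $\zeta_0$ obeys the same bounds on $[c_0/2,C_0+c_0/2]$, so that coordinate needs no separate treatment.

Integrating over $\|h\|_\infty\le n^{-1/2}$ and using A0 and A2,
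$$L_S\ge e^{-Bs}\prod_{j\in S}n^{-3/2}(1+\mu_j^2). \tag{S.5}$$
There are at most $e^{CK\Lambda}$ models. Each has $|M\triangle S|\le2K$ and prior odds against $S$ of at most $e^{CK\Lambda}$. The regions $\|h\|>r_n$ therefore contribute at most $\exp(Bs+CK\Lambda-c_0nr_n^2/16)\le1$ to $R(\theta)$.

Now let $M=(S\setminus G)\cup F$, with $G\subseteq S$. By (S.4) and Gaussian integration, the region $\|h\|\le r_n$ contributes to $L_M$ at most
$$e^{Bs+W_F}\prod_{j\in G}e^{-c_0\nu_j^2/2}\prod_{j\in M}Cn^{-3/2}(1+\nu_j^2).$$
The prior odds are $\prod_Fw_j/\prod_Gw_j$, and $n^{3/2+\epsilon/4}/w_j\le e^{C_2\Lambda}$ for a constant $C_2$. Dividing by (S.5) and summing over $G$ gives
$$R(\theta)\le1+e^{Bs}\sum_Fe^{W_F}\prod_{j\in F}\{Cn^{\epsilon/4-3/2}w_j(1+u_j^2)\}\prod_{j\in S}\chi_j,$$
where
$$\chi_j=C\,\frac{1+\nu_j^2}{1+\mu_j^2}+e^{C_2\Lambda-c_0\nu_j^2/2}.$$

Let $\lambda=\Lambda/\log n\ge1$. Call $j\in S$ *regular* if $\mu_j^2\ge A\lambda\Lambda$ and $u_j^2\le A\lambda\Lambda/4$. For such $j$ we have $|\mu_j|/2\le|\nu_j|\le3|\mu_j|/2$, so $\chi_j\le C$ once $A\ge8C_2/c_0$.

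At most $s_{\rm w}+4\|u\|^2/(A\lambda\Lambda)$ indices are not regular. For these, the inequalities
$$1+\nu_j^2\le2(1+\mu_j^2)(1+u_j^2),\qquad 1+u_j^2\le\Lambda e^{u_j^2/\Lambda}$$
give $\chi_j\le\exp(C_3\Lambda+u_j^2/\Lambda)$, with $C_3$ independent of $A$. Consequently
$$\prod_{j\in F}(1+u_j^2)\prod_{j\in S}\chi_j\le\Lambda^k\exp\Big\{Cs+C_3\Lambda s_{\rm w}+\Big(\frac{4C_3}{A\lambda}+\frac1\Lambda\Big)\|u\|^2\Big\}.$$
If also $A\ge16C_1C_3/\epsilon$, then by (S.3) this is at most $(C\Lambda n^{\epsilon/4})^ke^{Bs+C_3\Lambda s_{\rm w}}$. We conclude that, for all $\theta$,
$$R(\theta)\le e^{Bs+C\Lambda s_{\rm w}}\Psi(w),\qquad\Psi(w)=\sum_{|F|\le K}e^{W_F}\prod_{j\in F}\big(C\Lambda n^{\epsilon/2-3/2}w_j\big). \tag{S.6}$$
The additive $1$ was absorbed because $\Psi\ge1$.

### S2.3. The sum over models

For non-random $w$, subadditivity of $x\mapsto x^\eta$ and (S.2) give
$$E[\Psi(w)^\eta1_{\mathcal E}]\le\prod_{j\notin S}(1+b_nw_j^\eta)\le\exp\Big(b_n\sum_{j\notin S}w_j^\eta\Big),\qquad b_n=C\Lambda^{3/2}n^{\epsilon/2-3\eta/2}. \tag{S.7}$$

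*Part (i).* Here $\Lambda=O(\log n)$ and $pb_n=o(s)$. Whatever the features are, $\Psi(w)\le\Psi(\bar w,\dots,\bar w)$. By (S.7) and Markov's inequality, the logarithm of the latter is $O_p(s)$. Combining (S.6) and (S.1) proves the claim.

*Part (ii).* Let $m(\theta)=\sum_{j\notin S}w_j$ and $\Gamma_n=s+\Lambda s_{\rm w}+T\log(N\Lambda)$. Round the odds to $\tilde w_j=\exp\lceil\log w_j\rceil\in[w_j,ew_j]$. By Lemma S2, $\tilde w$ ranges over a non-random set of size at most $e^{C\Gamma_n}$. Applying (S.7), Markov's inequality and a union bound gives, simultaneously for all $\theta$,
$$\log\Psi(w)\le\log\Psi(\tilde w)\le B\Gamma_n+Cb_n\sum_{j\notin S}w_j^\eta.$$
By Hölder's inequality,
$$\sum_{j\notin S}w_j^\eta\le p^{1-\eta}m(\theta)^\eta\le(p/s)^{1-\eta}\{s+m(\theta)\}.$$
The growth assumption implies $b_n(p/s)^{1-\eta}=o(1/\Lambda)$. Thus (S.6) becomes
$$\log R(\theta)\le B\Gamma_n+o(1)\,m(\theta)/\Lambda\qquad\text{for all }\theta. \tag{S.8}$$

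We now bound $m(\theta)$. Every $\theta\in\widehat\Theta$ satisfies
$$\sum_{|M|\le K}p(M\mid\theta)L_M\ge\tfrac12\,p(S\mid\theta^0)L_S, \tag{S.9}$$
and this is the only property of $\widehat\Theta$ that we use. The left side is at most $p(S\mid\theta)L_SR(\theta)$. Moreover,
$$p(S\mid\theta^0)\ge2^{-T}J^{-s}/4,\qquad p(S\mid\theta)\le2^{-T}e^{-(1-\bar\rho)\{m(\theta)-T\}}.$$
It follows that $m(\theta)\le T+C\{s\Lambda+\log R(\theta)\}$. Substituting (S.8) and rearranging gives $m(\theta)\le Cs\Lambda+B\Gamma_n$. A second use of (S.8) gives $\log R(\theta)\le B\Gamma_n$, and (S.1) completes the proof. ∎

## S3. Proof of Proposition 3.1

*Part (a).* For fixed $\phi$, take $U=\mathbf Z^\top\mathbf e/\sqrt\phi$, $\Sigma=\mathbf Z^\top\mathbf Z/n$ and $r_n=\Lambda$. The quadratic expansion is exact, and A3 follows from independence. The lower bound in A2 follows from $E\|U_S\|^2\le Cns$.

For unknown $\phi$, the log-likelihood is $n\log\zeta_0-\|\zeta_0y-\mathbf Z\zeta_{1:p}\|^2/2$ up to a constant, which is concave. Choose $r_n\to0$ with $nr_n^2/(K\Lambda)\to\infty$. Put
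$$x=h_0/\zeta_0^*,\qquad v=h_{1:p}-x\zeta^*_{1:p},\qquad\tilde{\mathbf e}=\mathbf e/\sqrt{\phi^*}.$$
Then
$$\ell(\zeta^*+h)-\ell(\zeta^*)=n\log(1+x)-\Big(x+\frac{x^2}2\Big)\|\tilde{\mathbf e}\|^2+(1+x)\tilde{\mathbf e}^\top\mathbf Zv-\frac{\|\mathbf Zv\|^2}2.$$
Since $\|\tilde{\mathbf e}\|^2=n+O_p(\sqrt n)$, the first two terms sum to at most $B-nx^2/3$.

Lemma S1 and a union bound over supports give $|\tilde{\mathbf e}^\top\mathbf Zv|\le C\sqrt{K\Lambda}\,\|\mathbf Zv\|$ for all sparse $v$. Hence
$$|x\,\tilde{\mathbf e}^\top\mathbf Zv|\le nx^2/12+\delta_n\|\mathbf Zv\|^2/2,\qquad\delta_n=CK\Lambda/n.$$
The upper bound in A2 therefore holds with
$$U^\top h=\tilde{\mathbf e}^\top\mathbf Zv,\qquad nh^\top\Sigma h=nx^2/2+(1-\delta_n)\|\mathbf Zv\|^2.$$
Condition A1 holds because $\|\zeta^*\|$ is bounded, and A3 holds with $\eta=(1-\delta_n)\phi^*/\sigma^2$.

In the lower bound of A2 we have $|x|\le Cn^{-1/2}$ and $\|\mathbf Zv\|^2\le Cs$. The bound follows from $\log(1+x)\ge x-x^2$, and from the fact that the projection of $\tilde{\mathbf e}$ on the active columns has squared norm $O_p(s)$.

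*Part (b).* Let $U$ be the score at $\zeta^*$, so that $EU=0$, and let $r_n=\delta_n/\sqrt K$. Condition A0 holds because $c\|\zeta^*\|^2\le\zeta^{*\top}H\zeta^*\le C$.

By Hoeffding's inequality, all entries of $-\nabla^2\ell(\zeta^*)/n-H$ are at most $C\sqrt{\Lambda/n}$ in absolute value. For sparse $h$ with $\|h\|\le r_n$, we also have $\max_i|z_i^\top h|\le C\delta_n$. Since $|\psi'''|\le\psi''$, it follows that
$$(1-C\delta_n)H\le-\nabla^2\ell(\zeta^*+h)/n\le(1+C\delta_n)H$$
as quadratic forms on sparse vectors. Together with $E\|U_S\|^2\le Cns$, this gives A1 and A2 with $\Sigma=(1-C\delta_n)H$.

Finally, apply $e^x\le1+x+x^2/2+|x|^3e^{|x|}/6$ to each summand of $U^\top h$. Using independence, $EU=0$ and $\psi''(z_i^\top\zeta^*)\ge c$, we obtain
$$\log Ee^{U^\top h}\le\tfrac n2h^\top Vh+C\delta_n\,nh^\top Hh.$$
This gives A3. ∎

## S4. Proof of Theorem 3.2

Proposition 3.1(a) gives $1-\eta=O(1/\Lambda)$, and the assumptions imply $\Lambda^3=o(n)$. Hence Theorem 3.1(ii) applies to the models of size at most $K$, with $\epsilon=1/2$. We show that larger models are negligible.

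For large $C$, the set
$$\mathcal A=\{y:\|\mathbf Z^\top(y-\mathbf Z\omega^*)\|_\infty\le C\sqrt{n\Lambda}\}$$
has probability tending to one. Because the model is correct,
$$E[L_M1_{\mathcal A}]=\int_{\mathcal A}p(y\mid M)\,dy,$$
which is the prior predictive probability of $\mathcal A$ under $M$.

Let $|M|>K$, and choose a set $G$ of $K$ regression coordinates in $M$. Under the prior predictive law, condition on $\phi$, the noise and the coefficients outside $G$. Then $\mathbf Z_G^\top y$ is a translate of $\mathbf Z_G^\top\mathbf Z_G\,\omega_G$, where $\omega=(\alpha,\beta)$. The density of $\omega_G$ is at most $(C/\phi)^{K/2}$, and $\det(\mathbf Z_G^\top\mathbf Z_G)\ge(cn)^K$. On $\mathcal A$, the vector $\mathbf Z_G^\top y$ lies in a fixed cube of volume $(Cn\Lambda)^{K/2}$. Since the prior moment $E\phi^{-K/2}$ is at most $(CK)^{K/2}$,
$$E[L_M1_{\mathcal A}]\le(CK\Lambda/n)^{K/2}\le e^{-K}.$$

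Next apply Lemma S2 with $\delta=1/J$. Two values of $\theta$ with the same rounded vector give model probabilities within a factor $e$ of each other. Thus $\sum_M\sup_\theta p(M\mid\theta)\le e^{CT\Lambda}$, and Markov's inequality gives
$$\sup_\theta\sum_{|M|>K}p(M\mid\theta)L_M=O_p(e^{CT\Lambda-K}).$$
By (S.5) and $T=O(s)$, we have $p(S\mid\theta^0)L_S\ge e^{-Bs\Lambda}$. Since $s\Lambda=o(K)$, the last supremum is at most $e^{-K/2}p(S\mid\theta^0)L_S$.

Every $\theta$ in the unrestricted $\widehat\Theta$ therefore satisfies (S.9), and gives posterior probability at most $e^{-K/2}$ to $\{|M|>K\}$. These models add at most $pe^{-K/2}\le1/n$ to $E(D\mid y,\theta)$, and Section S2 bounds the rest. ∎

## S5. Proof of Theorem 3.3

### S5.1. Construction

Split the covariates into sets $I_+$ and $I_-$ of size $J/2$. Columns in $I_+$ have independent $\mathrm N(0,2)$ entries in the first $n/2$ rows and zeros elsewhere. For columns in $I_-$ the two halves are exchanged. The treatment is $J^{-1}\sum_{j\in I_+}x_j$ plus an independent standard normal vector. We take $f_{j,1}=f_{j,1}^*=\pm1$ on $I_\pm$, the standardized indicator of affecting the treatment.

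Let $S\subset I_+$ have size $s$, and let $y=\sum_{j\in S}x_j+\mathbf e$. The errors are independent centered normals, with variance $1$ in the first half and $1/\eta$ in the second. The analyst fixes $\phi=1$. Then
$$\kappa_1^*=\bar\kappa_1=s/J,\qquad J\kappa_1=|M\cap I_+|-|M\cap I_-|.$$
The prior has two freely varying probabilities $\pi_\pm\in[\underline\rho,\bar\rho]$, with odds $w_\pm$.

We use the restricted isometry property (Baraniuk et al., 2008). An $m\times q$ matrix with independent $\mathrm N(0,1/m)$ entries preserves the squared norms of all $k$-sparse vectors up to a factor $1+o_p(1)$, provided $k\log q=o(m)$. Apply this to each half of the rows, noting that the systematic part of the treatment has norm $o_p(\sqrt n)$. For some $\delta_n\to0$ and all sparse $h$, we obtain
$$(1-\delta_n)n\|h\|^2\le\|\mathbf Zh\|^2\le(1+\delta_n)n\|h\|^2. \tag{S.10}$$

We prove the claims under the joint law of the design and the errors. By Fubini's theorem, they then hold along a sequence of fixed designs satisfying (S.10). For these designs, Proposition 3.1(a) gives A0–A3.

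### S5.2. Bayes factors

Let $\xi=\mathbf Z^\top\mathbf e/\sqrt n$, so that $\max_j\xi_j^2\le C\log n$. For sparse $h$,
$$\ell(\zeta^*+h)-\ell(\zeta^*)\le C\sqrt{nK\log n}\,\|h\|-n\|h\|^2/3.$$
Hence $L_M\le n^{CK}$ whenever $|M|\le K$, and $L_M\le e^{-n/4}$ if in addition $M\not\supseteq S$.

For $M\supseteq S$, (S.10) bounds $L_M$ above and below by products of the integrals
$$\int g(\zeta_j^*+h)\exp\{\sqrt n\,\xi_jh-(1\pm\delta_n)nh^2/2\}\,dh.$$
Completing the square shows that, uniformly in $j$, these equal $n^{-1/2+o(1)}e^{\xi_j^2/2}$ for $j\in S$ and $n^{-3/2+o(1)}e^{\xi_j^2/2}$ otherwise. Thus $L_S\ge n^{-Cs}$ and, uniformly over $|F|\le4s$,
$$\frac{L_{S\cup F}}{L_S}=n^{o(s)}\prod_{j\in F}q_j,\qquad q_j=n^{-3/2}e^{\xi_j^2/2}. \tag{S.11}$$
It also follows that the models not containing $S$ have total posterior probability at most $e^{-n/5}$, for every $\theta$.

Given the design, $\xi_j$ is normal with variance $1+O(\delta_n)$ for $j\in I_+$. Hence $E[q_j1\{\xi_j^2\le C\log n\}]\le n^{-3/2+o(1)}$, and Markov's inequality gives $\sum_{j\in I_+\setminus S}q_j\le J/n$.

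Given the errors, the $\xi_j$ with $j\in I_-$ are i.i.d. centered normals with variance $1/\eta+o_p(1)$. Fix $0<\epsilon<a/\eta$. The number of these with $\xi_j^2/2\ge(a/\eta-\epsilon)\log n$ is binomial with mean $sn^{\eta\epsilon+o_p(1)}$. So at least $2K$ indices in $I_-$ have $q_j\ge n^{a/\eta-3/2-\epsilon}$.

### S5.3. Parts (i) and (ii)

Suppose that
$$Jw_+\le ns,\qquad w_-\ge n^{3/2-a/\eta+2\epsilon}. \tag{S.12}$$
Let $\Phi_k=\sum_{F\subset I_-,\,|F|=k}\prod_{j\in F}w_-q_j$. At least $2K$ of the numbers $w_-q_j$ are $n^\epsilon$ or larger, so
$$(k+1)\Phi_{k+1}\ge(2K-k)n^\epsilon\Phi_k.$$
In particular, $\Phi_{k+1}\ge n^\epsilon\Phi_k$ for $k<K$.

By (S.11), the models $M\supseteq S$ with $|M\cap I_-|\le3s$ have total posterior weight, relative to $S$, of at most
$$n^{o(s)}\,n^C\,e^{w_+J/n}\sum_{k\le3s}\Phi_k\le n^{o(s)}\Phi_{3s}.$$
Here the factor $n^C$ accounts for the treatment. The models $S\cup F$ with $F\subset I_-$ and $|F|=4s$ have total weight at least $n^{\epsilon s-o(s)}\Phi_{3s}$. Therefore, uniformly under (S.12),
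$$P(|M\cap I_-|\le3s\mid y,\theta)\le n^{-\epsilon s/2}. \tag{S.13}$$
Outside this event $J\kappa_1\le-s-2$, and always $J\kappa_1\le5s$. Hence (S.12) implies $E(\kappa_1\mid y,\theta)\le-\kappa_1^*$.

For part (i), take $\pi_+=1/J$ and $\pi_-=1/2$. If $a>3\eta/2$, then (S.12) holds for small $\epsilon$.

For part (ii), choose $\epsilon$ such that $3/2-a/\eta+2\epsilon\le-a-\epsilon$. A maximizer exists because $(\pi_+,\pi_-)$ ranges over a compact set. Each model of size at most $K$ has prior probability at most $(1-\pi_+)^{J/2-K}$, so any maximizer satisfies
$$n^{CK}e^{-J\pi_+/4}\ge p(S\mid\theta^0)L_S\ge n^{-Cs}.$$
Thus $Jw_+\le Cs\log n\le ns$.

With this $w_+$ held fixed, the marginal likelihood is proportional to $(1+w_-)^{-J/2}Q(w_-)$, where $Q$ is a polynomial with non-negative coefficients. The value $w^\circ=n^{-a}$ is feasible and satisfies (S.12). By (S.13), the terms of degree at most $3s$ form at most a fraction $n^{-\epsilon s/2}$ of $Q(w^\circ)$. So, for $w_-\le n^{-\epsilon}w^\circ$,
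$$\frac{(1+w_-)^{-J/2}Q(w_-)}{(1+w^\circ)^{-J/2}Q(w^\circ)}\le e^{s+1}\big(n^{-\epsilon s/2}+n^{-3\epsilon s}\big)<1.$$
Every maximizer therefore has $w_->n^{-a-\epsilon}$, and satisfies (S.12).

### S5.4. Part (iii)

Here $n\log n=o(J)$. Take $\pi_+=1/J$ and $\pi_-=0.95$, and let $M_0=S\cup I_-$ have design matrix $X$. Factoring out the normal part of the prior, as in Rossell and Telesca (2017),
$$p(y\mid M_0)=\mathrm N(y;0,I+\tau XX^\top)\;E\prod_{j\in M_0}(\beta_j^2/\tau).$$
In this expectation $\beta$ is normal with covariance $\Omega=\tau(I+\tau X^\top X)^{-1}$. We have
$$\log\det(I+\tau XX^\top)\le Cn\log n,\qquad y^\top(I+\tau XX^\top)^{-1}y\le\|\mathbf e\|^2+s/\tau\le Cn.$$
A non-central chi-square variable stochastically dominates a central one, and $E\log\chi_1^2>-\log4$. Hence $E\log\beta_j^2\ge\log(\Omega_{jj}/4)$. The inequalities of Jensen and Hadamard now give $p(y\mid M_0)\ge4^{-J/2}e^{-o(J)}$, and so
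$$p(y\mid\theta)\ge(0.95/4)^{J/2}e^{-o(J)}.$$

Every model has $p(y\mid M)\le1$. Under the prior,
$$P(|M\cap I_-|\le J/8)\le19^{J/8}E\,19^{-|M\cap I_-|}=19^{J/8}\,0.1^{J/2},$$
$$P(|M\cap I_+|\ge J/100)\le2^JJ^{-J/100}.$$
Since $0.1\times19^{1/4}<0.95/4$, both events have vanishing posterior probability. Outside them $\kappa_1\le1/100-1/8$, and always $|\kappa_1|\le1/2$. The claim follows. ∎
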